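# The LASSO as Its Own Filter: Finite-Sample Theory for Serially Correlated Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the LASSO when Gaussian predictors share a linear filter and the errors are independent of the predictors. For every sample size, dimension and degree of persistence, the fit splits into a LASSO with the population design and a linear smoother of the errors. The noise vectors that drive these two problems have a joint density at most a polynomial factor times the standard Gaussian density. The number of selected predictors concentrates around the degrees of freedom of the smoother. Neither statement requires sparsity, stationarity or bounds on eigenvalues.

When the errors are Gaussian and share the predictors' filter, we obtain an effective sample size that starts from Bartlett's value and grows with the selected model. For sparse AR(1) regressions with a well-conditioned innovation covariance and many predictors, BIC has a phase transition at $(1-\phi)\log T=2$. At a unit root it selects asymptotically $T/\log T$ predictors. The resulting estimator is consistent although the regression is not cointegrated, but its $\ell_2$ error decays only logarithmically.

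## 1 Introduction

Serial correlation makes unrelated series look related (Bartlett, 1935). Tonini, Chiaromonte and Giovannelli (2024) show by simulation that it also makes the LASSO less accurate and much less sparse. Their remedy, the ARMAr-LASSO, filters the predictors before estimation. Their diagnosis relies on pairwise correlations and the smallest sample eigenvalue, and these quantities do not determine how the LASSO performs. Their Table 1 also contains an unexplained regularity. At high persistence, the BIC-tuned LASSO keeps about 30 predictors whether it is offered 75, 150 or 300.

This article makes two contributions, both for Gaussian predictors that are independent of the errors. First, we characterize the LASSO in finite samples under arbitrary common dynamics (Theorem 1). We extend the result to several independent groups with different dynamics (Theorem 4). The constants do not depend on the covariance matrices, the coefficients, the errors or the penalty, so unit roots and long memory need no separate treatment.

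Second, we use the characterization to quantify the effect of serial correlation.

- With Gaussian errors that share the predictors' dynamics, a fit with $k$ predictors has an explicit effective sample size $T_k$ (Theorem 2). For AR(1) series and $\log(n+T)\ll k\ll T$, it is asymptotic to $k+\sqrt{k^2+T_B^2}$, where $T_B$ is Bartlett's value.
- In a sparse model with well-conditioned innovations, a LASSO that over-selects uses its false positives to smooth the errors. Its noise level is then that of a generalized least squares (GLS) estimator (Theorem 3).
- Under both sets of conditions and near a unit root, we find the model size chosen by BIC, with its exact constant (Theorem 5). At $T=150$ and high persistence, the formula gives about 30.

Most theory for the LASSO with time series gives upper bounds. Basu and Michailidis (2015) and Adamek et al. (2023) treat weak dependence. Mei and Shi (2022) allow unit root predictors with stationary errors, and Nobari and Gibberd (2024) study GLS corrections. Exact descriptions were developed for independent observations by Bayati and Montanari (2012), Thrampoulidis et al. (2015), Miolane and Montanari (2021) and Celentano et al. (2023). Work with dependent rows, such as Alrashdi et al. (2020) and Lahiry and Tieplova (2026), takes $n$ proportional to $T$.

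Our comparison problem is the auxiliary problem of Gordon (1988) and Thrampoulidis et al. (2015). Their inequality compares optimal values, so conclusions about the optimizer require curvature. We compare the laws of the optimizers directly. To our knowledge this comparison is new even for independent observations.

The proof counts stationary points in the Kac–Rice manner, as Maillard et al. (2020) and Asgari et al. (2025) do at exponential scale for smooth losses. It is also related to the face counts of Donoho and Tanner (2009), and it uses the determinant expansion of Godsil and Gutman (1981). Our interpretation has two precedents in least squares. Phillips (1998) showed that independent random walks can serve as a basis for a stochastic trend. Kobak et al. (2020) showed that noise predictors act as a ridge penalty.

Section 2 sets out the model, Section 3 states the main results, and Section 4 applies them to BIC. Section 5 concludes. All proofs are in the Supplement.

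We write $\|\cdot\|$ for the Euclidean and spectral norms, $N=n+T$ and $\ell=\log N$. The relation $a\sim b$ means $a/b\to1$, $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that $a/b$ stays between positive constants. The letter $c$ denotes a positive constant that may change between occurrences.

## 2 Problem Setup

Consider the regression $y=X\alpha^*+\varepsilon$, where $X$ is $T\times n$.

**Assumption 1.** *(a) $X=\Sigma^{1/2}GC^{1/2}$, where $G$ has independent standard normal entries and $\Sigma$, $C$ are positive definite. (b) $\varepsilon$ is independent of $X$.*

Part (a) holds when a common ARMA or ARIMA filter is applied to i.i.d. $\mathcal N(0,C)$ innovations. Here $\Sigma$ describes serial correlation and $C$ describes cross-sectional correlation. For $\lambda>0$, let

$$\widehat\alpha=\arg\min_\alpha\Big\{\tfrac12\|y-X\alpha\|^2+\lambda\|\alpha\|_1\Big\},\qquad v=\widehat\alpha-\alpha^*,\quad r=y-X\widehat\alpha,\quad k=\|\widehat\alpha\|_0 .$$

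To cover data-driven tuning, we let $\lambda$ range over a deterministic grid $\Lambda$ of at most $N^J$ points, with $J$ fixed.

**Example 1.** The predictors follow $x_t=\phi x_{t-1}+u_t$ with i.i.d. $u_t\sim\mathcal N(0,C)$. Either $x_0=0$ and $0\le\phi\le1$, or the process is stationary and $0\le\phi\le1-1/T$. In both cases $\|\Sigma\|\le T^2$.

### 2.1 Serial Correlation and Effective Sample Size

For $q>0$, define

$$H_q=q\Sigma(I+q\Sigma)^{-1},\qquad d(q)=\operatorname{tr}H_q .$$

The matrix $H_q$ is the optimal linear smoother for a signal with covariance $q\Sigma$ observed in unit white noise. For random walks it is the Kalman smoother of the local level model.

Let $H_{(k)}$ be the member of this family with trace $k$, and set $H_{(T)}=I$. Put

$$T_k=k^2/\operatorname{tr}H_{(k)}^2 .$$

**Lemma 1.** *(a) $T_k$ is nondecreasing in $k$, and $\max\{k,(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\}\le T_k\le T$.*

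*(b) In Example 1, let $\beta=(1-\phi^2)/(1+\phi^2)$, $\chi=1-\beta^2$ and $\kappa=k/T$. As $k\to\infty$, uniformly in $\phi$ and $T\ge k$,*

$$T_k\sim T\,\frac{\chi\kappa+\sqrt{\beta^2+\chi\kappa^2}}{1+\chi\kappa^2},\qquad \operatorname{tr}H_{(k)}^2\ge ck\|H_{(k)}\|^2 .$$

*If also $k\ll T$, then $T_k\sim k+\sqrt{k^2+T_B^2}$, where $T_B=\beta T$.*

## 3 The LASSO under Serial Correlation

### 3.1 A Finite-Sample Representation

On the event $\{k\ge1\}$, both $v$ and $r$ are almost surely nonzero. Set

$$\rho=\|C^{1/2}v\|,\qquad \sigma=\|\Sigma^{1/2}r\|,\qquad \tilde k=k+U,$$

where $U$ is uniform on $[0,1]$ and independent of the data. The variable $U$ is used only in the analysis. Let $(\tau,q)$ be the unique positive solution of

$$\tau q=\tilde k,\qquad q\sigma^2-\tau\rho^2=r'Xv. \tag{1}$$

Define $\nu=\sigma/\tau$ and

$$h=\frac{C^{-1/2}X'r+\tau C^{1/2}v}{\sigma}\in\mathbb R^n,\qquad g=\frac{\Sigma^{-1/2}Xv-q\Sigma^{1/2}r}{\rho}\in\mathbb R^T. \tag{2}$$

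Substituting (2) into the optimality conditions $X'r\in\lambda\,\partial\|\widehat\alpha\|_1$ and $r=\varepsilon-Xv$ gives two identities:

$$\widehat\alpha=\arg\min_\alpha\Big\{\tfrac12\|C^{1/2}(\alpha-\alpha^*)-\nu h\|^2+\tfrac\lambda\tau\|\alpha\|_1\Big\}, \tag{3}$$

$$r=(I+q\Sigma)^{-1}\big(\varepsilon-\rho\,\Sigma^{1/2}g\big). \tag{4}$$

Equation (3) is a LASSO with the population design and noise level $\nu$. Equation (4) is the residual from applying $H_q$ to a perturbed error series. The main theorem gives these identities their content.

**Theorem 1.** *Let Assumption 1 hold, and let $(h^0,g^0)\sim\mathcal N(0,I_N)$ be independent of $\varepsilon$. There is an absolute constant $c$ such that the following hold for all $n,T,\Sigma,C,\alpha^*$ and $\lambda>0$.*

*(a) For every Borel set $\mathcal B$,*

$$\begin{aligned}P\big(k\ge1,\ (\varepsilon,h,g)\in\mathcal B\big)&\le c\sqrt T\;E\big[(\|h^0\|+\|g^0\|)\,\mathbf 1\{(\varepsilon,h^0,g^0)\in\mathcal B\}\big]\\ &\le 2cN\,P\big((\varepsilon,h^0,g^0)\in\mathcal B\big)^{1/2}.\end{aligned}$$

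*(b) For every $L>0$,*

$$P\big(k\ge1,\ |k-d(q)|>2\sqrt{kL}+2L\big)\le cNe^{-L}.$$

**Remark 1.** Part (a) is a one-sided comparison: events that are very rare for independent Gaussian vectors are rare for $(h,g)$. The events need no smoothness and may concern single coordinates. For instance,

$$\widehat\alpha+C^{-1}X'r/\tau-\alpha^*=\nu C^{-1/2}h .$$

Outside an event of probability $1/N$, a nonempty fit therefore has every coordinate $j$ of this debiased error bounded by $c\nu\sqrt{\ell(C^{-1})_{jj}}$. Part (b) identifies the smoother from the observed model size once $k\gg\ell$.

### 3.2 Implications for Estimation and Selection

We first take errors with the same dynamics as the predictors, as under the common AR restriction of Tonini et al. (2024).

**Assumption 2.** *$\varepsilon=\sigma_\omega\Sigma^{1/2}e$, where $e\sim\mathcal N(0,I_T)$ and $\sigma_\omega>0$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\Delta_k=\ell/k+\ell\|H_{(k)}\|^2/\operatorname{tr}H_{(k)}^2$. There is a constant $c=c(J)$ such that, with probability at least $1-c/N$, every fit on $\Lambda$ with $k\ge1$ and $\Delta_k\le1/c$ satisfies*

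$$\left|\frac{T_k\,\nu^2}{\sigma_\omega^2+\rho^2}-1\right|\le c\sqrt{\Delta_k}.$$

With $T$ independent observations, the known equation is $\nu^2=(\sigma_\omega^2+\rho^2)/T$ (Bayati and Montanari, 2012). Serial correlation replaces $T$ by $T_k$, for any $C$ and $\alpha^*$. Filtering both sides of the regression with the true filter restores $T$. Thus $T/T_k$ measures the gain from prewhitening at a given model size. In Example 1, $\Delta_k\asymp\ell/k$ for large $k$.

Since $T_k$ grows with $k$, selecting more predictors increases the effective sample size. The next theorem explains why, and it allows arbitrary errors.

**Assumption 3.** *$C$ has unit diagonal, $\|C\|\le K$, and the absolute row sums of $C^{-1}$ are at most $K$, with $K$ fixed. Moreover, $\|\alpha^*\|_0\le s$, where $s\ge1$.*

The matrix $C_{ij}=0.8^{|i-j|}$ used by Tonini et al. satisfies this assumption.

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $T\to\infty$, and take $s\ell^2\ll k_-\le k_+\ll n$. Write $R=(I+q\Sigma)^{-1}$. With probability tending to one, the following hold uniformly over the fits on $\Lambda$ with $k_-\le k\le k_+$.*

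*(a) $\displaystyle \|Xv-H_q\varepsilon\|^2\le\frac{c\;\varepsilon'H_q(I-H_q)\varepsilon}{\log(n/k)}$, and $d(q)\sim k$.*

*(b) $\displaystyle \nu^2\sim\frac{\varepsilon'R\Sigma R\varepsilon}{(\operatorname{tr}\Sigma R)^2}$ and $\lambda^2\sim2\log(n/k)\,\varepsilon'R\Sigma R\varepsilon$.*

*(c) $\displaystyle\|v\|_\infty\le c\nu\sqrt\ell$ and $\displaystyle\|v\|^2\asymp\frac{k\nu^2}{\log(n/k)}$.*

*The constants depend only on $J$ and $K$.*

**Remark 2.** Part (a) says that the spurious part of the fit is the smoothed error series. In part (b), the expression for $\nu^2$ is the conditional variance of $x_j'R\varepsilon/E(x_j'Rx_j)$ at fixed $q$, where $x_j$ is a column of $X$. This is the leading error term of GLS with working covariance $I+q\Sigma$. The LASSO thus performs its own prewhitening, at a price of one selected predictor per degree of freedom.

### 3.3 Several Filters

Suppose that $X=(X_1,\dots,X_m)$ has independent blocks $X_i=\Sigma_i^{1/2}G_iC_i^{1/2}$, each as in Assumption 1(a), and that $\varepsilon$ is independent of $X$. Let $k_i$ count the selected predictors in block $i$, and let $\mathcal E=\{\min_i k_i\ge1\}$.

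Apply (1) and (2) to each block, with the common residual $r$ and independent variables $U_i$. Then (3) holds within each block, and

$$r=\Big(I+\sum_iq_i\Sigma_i\Big)^{-1}\Big(\varepsilon-\sum_i\rho_i\Sigma_i^{1/2}g_i\Big).$$

Put $d_i=\operatorname{tr}\,q_i\Sigma_i(I+\sum_jq_j\Sigma_j)^{-1}$.

**Theorem 4.** *Let $W$ collect all pairs $(h_i,g_i)$, and let $W^0$ be standard Gaussian and independent of $\varepsilon$. For an absolute constant $c$, every Borel set $\mathcal B$, every $i$ and every $L>0$,*

$$P\big(\mathcal E,\ (\varepsilon,W)\in\mathcal B\big)\le(cN)^mP\big((\varepsilon,W^0)\in\mathcal B\big)^{1/2},$$

$$P\big(\mathcal E,\ |k_i-d_i|>2\sqrt{k_iL}+2L\big)\le(cN)^me^{-L}.$$

A block with no selected predictor can be moved into the error term. Taking a union over such choices costs a factor $2^m$.

## 4 Application to BIC near a Unit Root

Let $k^*=T/\log T$. We select the penalty by minimizing

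$$\mathrm{BIC}=T\log\|r\|^2+k\log T$$

over the fits on $\Lambda$ with $k\le k_+$. The cap excludes fits that nearly interpolate the data.

**Theorem 5.** *Consider Example 1 under Assumptions 1–3. Suppose that*

$$(1-\phi)\log T\to\gamma\in[0,\infty),\qquad s\ell^2\ll k^*\ll k_+\ll\min(n,T).$$

*Let consecutive points of $\Lambda$ have ratio at most $1+1/T$. Let its smallest point be at most $\sigma_\omega$, and let its largest point give the empty model with probability tending to one. Denote the selected model size by $\widehat k$.*

*(a) If $\gamma\ge2$, then $\widehat k/k^*\to0$ in probability.*

*(b) If $\gamma<2$, let $\mu_\gamma$ be the unique root above $\gamma$ of $(\mu^2+\gamma^2)^2=2\mu(\mu^2+3\gamma^2)$. Then*

$$\frac{\widehat k}{T/\log T}\ \xrightarrow{p}\ 1-\frac{4\gamma^4}{(\mu_\gamma^2+\gamma^2)^2}>0 .$$

*Moreover, with probability tending to one,*

$$\|\widehat\alpha-\alpha^*\|_\infty\le c\,\sigma_\omega\sqrt{\frac{\ell\log T}{T}},\qquad \|\widehat\alpha-\alpha^*\|^2\asymp\frac{\sigma_\omega^2}{\log(n/k^*)},$$

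*with constants depending only on $J$, $K$ and $\gamma$.*

**Remark 3.** At $\phi=1$ the error is a random walk, and least squares on a fixed set of true predictors is inconsistent (Phillips, 1986). Theorem 5 shows that the LASSO, once it is also given many irrelevant random walks, estimates every coefficient at rate $T^{-1/2}$ up to logarithms. Thresholding recovers the support if the nonzero coefficients exceed twice the sup-norm bound.

The cost appears in the squared $\ell_2$ error, which decays only logarithmically. After exact prewhitening, the usual penalty gives order $\sigma_\omega^2s\log n/T$ (Bickel et al., 2009).

Table 1 converts the selection rates reported by Tonini et al. (2024, Table 1) into model sizes. Their design has $T=150$ and $s=10$, and we read their false positive rates as fractions of $n-10$.

**Table 1.** Average size of the BIC-tuned LASSO.

| $\phi$ | $(1-\phi)\log T$ | $n=75$ | $n=150$ | $n=300$ | Theorem 5 |
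|---|---|---|---|---|---|
| 0.30 | 3.51 | 11.4 | 11.5 | 11.7 | $o(k^*)$ |
| 0.60 | 2.00 | 13.9 | 15.4 | 16.8 | at the threshold |
| 0.90 | 0.50 | 28.4 | 27.9 | 32.0 | 29.6 |
| 0.95 | 0.25 | 29.3 | 25.8 | 29.7 | 29.9 |

The agreement is only illustrative, since this design is far from satisfying $s\ell^2\ll k^*$.

## 5 Concluding Remarks

In the model studied here, the false positives of the LASSO form a smoother of the errors. This accounts for their number, for their weak dependence on $n$, and for the loss in $\ell_2$ accuracy. Explicit prewhitening removes the need for that smoother.

The results assume Gaussian, strictly exogenous predictors whose columns are not rescaled by sample variances. Theorem 4 is informative only when $m\ell$ is small relative to the model size, so it does not cover a different filter for every predictor. That case remains open, as does the corresponding theory with estimated filters.

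## Supplement: Proofs

### S1 Proof of Lemma 1

(a) Put $m_j=\operatorname{tr}H_q^j$. The derivatives of $\log m_1$, $\log m_2$ and $\log\|H_q\|^2$ with respect to $\log q$ are

$$1-m_2/m_1,\qquad 2(1-m_3/m_2),\qquad 2(1-\|H_q\|). \tag{S.1}$$

Since $m_2/m_1\le m_3/m_2\le\|H_q\|\le1$, the last two lie between zero and twice the first. Hence $m_1^2/m_2$ is nondecreasing. The bounds follow from its limits at $q=0$ and $q=\infty$, and from $m_2\le m_1$.

(b) The case $k=T$ is immediate. The matrix $\Sigma^{-1}$ differs in at most two diagonal entries from the tridiagonal Toeplitz matrix with eigenvalues $1+\phi^2-2\phi\cos(\pi i/(T+1))$. By Gershgorin's theorem, its eigenvalues are at least $(1-\phi)^2$.

Put $p=q+1+\phi^2$, $\delta=\sqrt{p^2-4\phi^2}$ and $\bar H=q/(p-2\phi)$, so that $\|H_q\|\le\bar H\le1$. Interlacing and monotonicity give, for $j=1,2$,

$$m_j=\frac T\pi\int_0^\pi\Big(\frac q{p-2\phi\cos\omega}\Big)^jd\omega+O(\bar H^j).$$

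Therefore

$$m_1=Tq/\delta+O(\bar H),\qquad m_2=Tq^2p/\delta^3+O(\bar H^2). \tag{S.2}$$

The second main term is at least $\bar H/2$ times the first. Both relative errors are thus $O(1/k)$, and $m_2\ge ck\|H_q\|^2$.

It follows that $\kappa\sim\kappa_0:=q/\delta$ and $T_k/T\sim e_0:=\delta/p$. These quantities satisfy $1-e_0^2=\chi(1-\kappa_0e_0)^2$. Solving for $e_0$ gives the stated formula, and letting $\kappa\to0$ gives its simplification. ∎

### S2 A Determinant Inequality

**Lemma 2.** *Let $M$ be a real square matrix with $M+M'\succeq0$. Fix disjoint index sets $\mathcal I$ and $\mathcal J$ of sizes $k\ge1$ and $T$. Suppose that the rows of $M$ indexed by $\mathcal I$ have rank at most 2.*

*Let $A,B\succeq0$, and let $Y$ be a centered Gaussian $T\times k$ matrix with $E[Y_{ti}Y_{t'i'}]=A_{tt'}B_{ii'}$. Form $M[Y]$ by adding $Y$ to block $(\mathcal J,\mathcal I)$ and $-Y'$ to block $(\mathcal I,\mathcal J)$. Let $D(\tau,q)$ be the determinant obtained by instead adding $\tau B$ and $qA$ to the diagonal blocks $\mathcal I$ and $\mathcal J$.*

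*Then $D$ is a polynomial with nonnegative coefficients that involves only the powers $k-2$, $k-1$ and $k$ of $\tau$. If $\tau,q>0$ and $\tau q\in[k,k+1]$, then*

$$E\det M[Y]\le18\sqrt k\;e^{-\tau q}D(\tau,q).$$

*Proof.* After orthogonal changes of basis within the two blocks, $A$ and $B$ are diagonal. Expanding along the diagonal gives $D=\sum c_{ij}\tau^iq^j$, where

$$c_{ij}=\sum_{\substack{I_1\subset\mathcal I,\ |I_1|=i\\ I_2\subset\mathcal J,\ |I_2|=j}}\ \prod_{l\in I_1}B_{ll}\prod_{t\in I_2}A_{tt}\ \det M_{-(I_1\cup I_2)} .$$

The last factor is the principal minor with the indicated indices deleted. It is nonnegative, because a real matrix with positive semidefinite symmetric part has no negative real eigenvalue. It vanishes if three or more rows of $\mathcal I$ remain. This proves the first claim.

Now expand $\det M[Y]$ over permutations. A term that contains some $Y_{tl}$ exactly once has mean zero. A term contains it twice only if the permutation transposes $t$ and $l$, and the sign of that transposition cancels the sign in $-Y'$. The surviving terms are thus indexed by bijections between sets $I_1$ and $I_2$. Hence

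$$E\det M[Y]=\sum_j j!\,c_{jj}.$$

For $\max(0,k-2)\le j\le k\le x\le k+1$, we have $e^{-x}x^j/j!\ge1/(18\sqrt k)$. Indeed, the left side is smallest at $x=k+1$. There it is at least $e^{-2}$ for $k=1$, and at least $2/(9e\sqrt{k+1})$ for $k\ge2$ by Stirling's bound. Taking $x=\tau q$ gives

$$\sum_jj!\,c_{jj}\le18\sqrt k\,e^{-\tau q}\sum_jc_{jj}(\tau q)^j\le18\sqrt k\,e^{-\tau q}D(\tau,q).\qquad∎$$

### S3 Proof of Theorem 1

Condition on $\varepsilon$. Let $t=t(k)$ be any function with values in $[1/2,2]$. We show that, for bounded continuous $F\ge0$,

$$E\big[\mathbf 1\{k\ge1\}F(h,g)\,t^ke^{(1-t)d(q)}\big]\le c\sqrt T\,E\big[(\|h^0\|+\|g^0\|)F(h^0,g^0)\big]. \tag{S.3}$$

This is an inequality between finite measures, so it then extends to Borel $F\ge0$.

**Step 1: Nondegeneracy.** A LASSO solution of minimal support $S$ has linearly independent active columns. If $z_S$ is its sign vector and $P_S$ projects onto the span of $X_S$, then

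$$r=(I-P_S)y+\lambda X_S(X_S'X_S)^{-1}z_S .$$

Fix $S$, $z_S$ and $j\notin S$. Given the other columns, $x_j'r$ is a polynomial in $x_j$ that vanishes at zero. It therefore equals $\pm\lambda$ with probability zero.

Almost surely, then, $|x_j'r|<\lambda$ for all $j\notin S$. All solutions have the same residual, so the solution is unique. If $k\ge1$, then $r\ne0$. Also $v\ne0$ almost surely, since otherwise $|x_j'\varepsilon|=\lambda$ for some $j$.

**Step 2: Counting solutions.** Fix $z\in\{-1,0,1\}^n$ with support $S$ of size $1\le k\le T$. For $\theta=(\alpha_S,\zeta_{S^c},r)\in\mathbb R^N$, set $\alpha_{S^c}=0$, $\zeta_S=\lambda z_S$ and $v=\alpha-\alpha^*$. Let $\Theta_z$ be the open set on which

$$\operatorname{sign}\alpha_S=z_S,\qquad\|\zeta_{S^c}\|_\infty<\lambda,\qquad v\ne0,\qquad r\ne0 .$$

The optimality conditions read $\Psi_X(\theta)=0$, where

$$\Psi_X(\theta)=(\zeta-X'r,\ \ r+Xv-\varepsilon).$$

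This map is affine in $\theta$, with absolute Jacobian

$$\det\begin{pmatrix}0&-X_S'\\X_S&I\end{pmatrix}=\det(X_S'X_S).$$

Equations (1) and (2) define $\tau,q,h,g$ continuously at every $\theta\in\Theta_z$. Write $\Phi=F(h,g)t^ke^{(1-t)d(q)}$. For a probability density $p$ on $\mathbb R^N$, consider

$$\sum_z\int_{\Theta_z}p(\Psi_X(\theta))\det(X_S'X_S)\,\Phi\,d\theta. \tag{S.4}$$

Let $p$ be uniform on a ball that shrinks to the origin. By Step 1, the term containing a nonempty LASSO solution converges to the value of $\Phi$ at that solution. The other terms are nonnegative. By Fatou's lemma, it suffices to bound the expectation of (S.4), for every $p$, by the right side of (S.3).

**Step 3: The expected Jacobian.** Fix $\theta$. Define the unit vectors $\bar v=C^{1/2}v/\rho$ and $\bar r=\Sigma^{1/2}r/\sigma$. Let $\Pi_v$ and $\Pi_r$ project onto their orthogonal complements.

The matrix $G_0=G-\Pi_rG\Pi_v$ has rank at most 2 and is independent of $\Pi_rG\Pi_v$. Both $\Psi_X(\theta)$ and $\Phi$ depend on $G$ only through $G_0$. Given $G_0$, we have $X_S=Z+Y$, with $Y$ as in Lemma 2 and

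$$Z=(\Sigma^{1/2}G_0C^{1/2})_{\cdot S},\qquad A=\Sigma^{1/2}\Pi_r\Sigma^{1/2},\qquad B=(C^{1/2}\Pi_vC^{1/2})_{SS}.$$

The determinant in that lemma is

$$D(\tau,q)=\det\begin{pmatrix}\tau B&-Z'\\Z&I+qA\end{pmatrix}=\det(I+qA)\det\big(\tau B+Z'(I+qA)^{-1}Z\big). \tag{S.5}$$

We compare $D(\tau/t,tq)$ with $D(\tau,q)$ in three steps.

- By the first claim of Lemma 2, $D(\tau/t,tq)\le4t^{-k}D(\tau,tq)$.
- We have $(I+tqA)^{-1}\preceq2(I+qA)^{-1}$. Replacing $q$ by $tq$ therefore multiplies the last determinant in (S.5) by at most $2^{\operatorname{rank}Z}\le4$.
- The same replacement multiplies $\det(I+qA)$ by at most $\exp\{(t-1)\operatorname{tr}qA(I+qA)^{-1}\}$. This trace is within 1 of $d(q)$, because $\Sigma-A$ is positive semidefinite of rank one.

Applying Lemma 2 at $(\tau/t,tq)$, whose product is $\tilde k$, gives

$$\Phi\;E[\det(X_S'X_S)\mid G_0]\le c\sqrt T\,F(h,g)\,e^{-\tilde k}D(\tau,q). \tag{S.6}$$

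**Step 4: Change of variables.** Put $a=\tau\rho/\sigma$, $b=q\sigma/\rho$ and $g_*=\bar r'G\bar v$. Then (1) and (2) become

$$ab=\tilde k,\qquad b-a=g_*,\qquad h=\Pi_vG'\bar r+b\bar v,\qquad g=\Pi_rG\bar v-a\bar r .$$

The variables $g_*$, $\Pi_vG'\bar r$ and $\Pi_rG\bar v$ are independent and standard Gaussian on their respective spaces. The map $(a,b)\mapsto(g_*,\tilde k)$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$, with absolute Jacobian $a+b$. With $\varphi$ the standard normal density,

$$\varphi(g_*)e^{-\tilde k}\,dg_*\,d\tilde k=\sqrt{2\pi}\,(a+b)\,\varphi(a)\varphi(b)\,da\,db. \tag{S.7}$$

Thus the factor $e^{-\tilde k}$ in (S.6) makes $(h,g)$ standard Gaussian, up to the weight $\sqrt{2\pi}(a+b)$ on $\{a,b>0\}$. Here $a=-\bar r'g$ and $b=\bar v'h$, so $a+b\le\|h\|+\|g\|$.

For fixed $(h,g)$, define

$$\Gamma(v,r)=\|\Sigma^{1/2}r\|\,h'C^{1/2}v+\|C^{1/2}v\|\,g'\Sigma^{1/2}r .$$

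Under the change of variables above, direct differentiation gives

$$\nabla_v\Gamma=\sigma C^{1/2}(h-a\bar v)=X'r,\qquad \nabla_r\Gamma=\rho\Sigma^{1/2}(g+b\bar r)=Xv,$$

$$\nabla^2_{vv}\Gamma=-\tau C^{1/2}\Pi_vC^{1/2},\qquad\nabla^2_{rr}\Gamma=qA,\qquad\nabla^2_{rv}\Gamma=\Sigma^{1/2}G_0C^{1/2}.$$

The last equality uses $\bar rh'+g\bar v'=G_0$. Hence $\Psi_X(\theta)$ equals

$$\widetilde\Psi(\theta)=(\zeta-\nabla_v\Gamma,\ \ r+\nabla_r\Gamma-\varepsilon).$$

Moreover, the absolute Jacobian of $\widetilde\Psi$ at fixed $(h,g)$ is exactly $D(\tau,q)$.

Use (S.6) and (S.7), drop the restriction $\tilde k\in[k,k+1]$, and apply Tonelli's theorem. The expectation of (S.4) is at most

$$c\sqrt T\;E\Big[(\|h\|+\|g\|)F(h,g)\sum_z\int_{\Theta_z\cap\{a,b>0\}}p(\widetilde\Psi(\theta))\,D\,d\theta\Big], \tag{S.8}$$

where $(h,g)$ is now standard Gaussian.

**Step 5: Injectivity.** Suppose that $\widetilde\Psi(\theta)=(c_1,c_2)$ and $a,b>0$. Then $(v,r)$ is a saddle point of

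$$\lambda\|\alpha^*+v\|_1-c_1'v-\Gamma(v,r)-\tfrac12\|r\|^2+r'(\varepsilon+c_2)$$

on the product of the half-spaces $\{h'C^{1/2}v>0\}$ and $\{g'\Sigma^{1/2}r<0\}$. On this domain the function is convex in $v$ and concave in $r$. Its saddle points therefore form a convex set.

Suppose that a second pair $(z,\theta)$ has the same image. It has a different $(v,r)$, because $v$ determines $z$ and $\zeta=c_1+\nabla_v\Gamma$. The segment between the two points consists of saddle points, and at each of them $c_1+\nabla_v\Gamma\in\lambda\,\partial\|\alpha\|_1$.

Near the first endpoint, the strict inequalities that define $\Theta_z$ persist. So $\theta$ is not isolated among the solutions in $\Theta_z$, and the inverse function theorem forces $D=0$ there.

Consequently, $\widetilde\Psi$ is injective on the disjoint union of the sets $\Theta_z\cap\{a,b,D>0\}$. The sum in (S.8) is at most $\int p=1$. This proves (S.3).

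**Step 6: Conclusion.** Taking $t=1$ gives the first inequality in (a). The second follows from the Cauchy–Schwarz inequality.

For (b), take $F=1$ and $t=1\pm\delta$, where $\delta=\min\{1/2,\sqrt{L/k}\}$. Then

$$k\log t+(1-t)d(q)\ge\pm\delta(k-d(q))-k\delta^2 .$$

By Markov's inequality, outside an event of probability $cNe^{-L}$,

$$|k-d(q)|\le L/\delta+k\delta\le2\sqrt{kL}+2L.\qquad∎$$

### S4 Events Used Below

Consider a property of $(\varepsilon,h^0,g^0)$ that fails with probability at most $N^{-2J-4}$. By Theorem 1(a), it holds for $(\varepsilon,h,g)$ at all nonempty fits on $\Lambda$, with probability at least $1-c/N$. We may therefore assume the following three statements.

**(E1)** $|k-d(q)|\le c(\sqrt{k\ell}+\ell)$.

This follows from Theorem 1(b) and a union bound.

**(E2)** For every $q'>0$ and $P\in\{H_{q'},H_{q'}^2\}$, the vector $\eta=g$ satisfies

$$|\eta'P\eta-\operatorname{tr}P|\le c\big(\sqrt{\ell\|P\|\operatorname{tr}P}+\ell\|P\|\big).$$

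Under Assumption 2, the same holds for every $\eta=c_1e+c_2g$ with $c_1^2+c_2^2=1$.

To see this, let $\Pi_i$ project onto the $i$ leading eigenvectors of $\Sigma$. An $i\times2$ standard Gaussian matrix has singular values within $\sqrt i\pm(\sqrt2+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $|\eta'\Pi_i\eta-i|\le c(\sqrt{i\ell}+\ell)$ for all $i$ and all such $\eta$. Now write $P=\sum_ip_i\Pi_i$ with $p_i\ge0$. Since $\sum p_i=\|P\|$ and $\sum ip_i=\operatorname{tr}P$, the Cauchy–Schwarz inequality gives the claim.

**(E3)** Under Assumption 3, put $\xi=C^{1/2}h$ and

$$\psi(x)^2=\sum_j(|\xi_j|-x)_+^2,\qquad\bar\psi(x)^2=2n\int_0^\infty u^2\varphi(x+u)\,du .$$

Then $\|\xi\|_\infty\le c\sqrt\ell$, and $|\psi(x)-\bar\psi(x)|\le c\sqrt\ell$ for all $x\ge0$.

For Gaussian $h$, the first bound is a union bound. The variable $\psi(x)$ is $\sqrt K$-Lipschitz in $h$ and has mean square $\bar\psi(x)^2$. Both functions are $\sqrt n$-Lipschitz in $x$. Gaussian concentration on a net of $[0,c\sqrt\ell]$ with mesh $n^{-1/2}$ gives the second bound on that interval. Beyond it, $\psi=0$ and $\bar\psi\le1$.

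### S5 Proof of Theorem 2

Put $\eta=(\sigma_\omega e-\rho g)/\sqrt{\sigma_\omega^2+\rho^2}$. By (1) and (4),

$$\nu^2=q^2\sigma^2/\tilde k^2=(\sigma_\omega^2+\rho^2)\,\eta'H_q^2\eta/\tilde k^2 .$$

By (E1), $d(q)/k=1+O(\sqrt{\ell/k})$. By (S.1), replacing $H_q$ with $H_{(k)}$ changes $\operatorname{tr}H_q^2$ and $\|H_q\|^2$ by factors $1+O(\sqrt{\ell/k})$. Now (E2) gives $\eta'H_q^2\eta=(1+O(\sqrt{\Delta_k}))\operatorname{tr}H_{(k)}^2$, and the result follows. ∎

### S6 Proof of Theorem 3

Put $w=v/\nu$ and $\vartheta=\lambda/\sigma$, and let $S^*$ be the support of $\alpha^*$. Recall that $a=\rho/\nu=\|C^{1/2}w\|$. Both $\|w\|$ and $\|Cw\|$ are at most $\sqrt K\,a$. Equations (1) and (2) give

$$\xi-Cw=\vartheta z,\qquad z\in\partial\|\widehat\alpha\|_1,\qquad\xi'w=\tilde k .$$

Also, $0\le\|w\|_1-z'w\le2\|w_{S^*}\|_1$.

Suppose first that $\vartheta>2\|\xi\|_\infty$. Then $a^2=\xi'w-\vartheta z'w\le2\vartheta\sqrt{sK}\,a$. Every active coordinate has $|(Cw)_j|\ge\vartheta/2$, so $k\vartheta^2/4\le Ka^2$. Together these give $k\le16K^2s$, which is excluded.

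Hence $\vartheta\le c\sqrt\ell$, and

$$\|w\|_\infty\le K(\|\xi\|_\infty+\vartheta)\le c\sqrt\ell .$$

This is the first claim in (c). For any nonempty fit with $\vartheta\le c\sqrt\ell$, we also obtain

$$\tilde k\le a^2+\vartheta\|w\|_1\le\tilde k+cs\ell,\qquad \psi(\vartheta)\le\sqrt K\,a. \tag{S.9}$$

In addition, for every $\delta\ge0$,

$$a^2\le\sum_j|w_j|(|\xi_j|-\vartheta)+cs\ell\le\delta\|w\|_1+\sqrt K\,a\,\psi(\vartheta+\delta)+cs\ell. \tag{S.10}$$

By (S.9) and (E3), $\bar\psi(\vartheta)^2\le c(k+s\ell)=o(n)$, so $\vartheta\to\infty$. Since $\|w\|_1\le\sqrt{K(k+s)}\,a$, the first inequality in (S.9) gives

$$a^2\ge ck/\vartheta^2\gg s\ell .$$

For the upper bound, take $\delta=2\log(2K)/\vartheta$. From $\bar\psi(\vartheta+\delta)\le e^{-\vartheta\delta/2}\bar\psi(\vartheta)$ and (E3), we get

$$\sqrt K\,a\,\psi(\vartheta+\delta)\le a^2/2+ca\sqrt\ell .$$

Then (S.10) and (S.9) give $a^2\le c\delta\|w\|_1\le ck/\vartheta^2$.

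Next, (S.10) with $\delta=0$ and (S.9) give $\psi(\vartheta)\asymp a$. Thus $\bar\psi(\vartheta)^2\asymp k/\vartheta^2$. Since $\bar\psi(\vartheta)^2\sim4n\varphi(\vartheta)/\vartheta^3$,

$$\vartheta^2\sim2\log(n/k),\qquad a^2\asymp k/\log(n/k).$$

This completes (c).

Finally, let $u=Xv-H_q\varepsilon$. By (4), $u=R\varepsilon-r=\rho R\Sigma^{1/2}g$. Using (E1), (E2) and $\rho=a\sigma q/\tilde k$,

$$\|u\|^2+q\|\Sigma^{1/2}u\|^2=\frac{\rho^2\,g'H_qg}{q}\le\frac{2a^2}{k}\,q\sigma^2\le\frac{c\,q\sigma^2}{\log(n/k)}.$$

The bound on the second term gives $\sigma^2\sim\varepsilon'R\Sigma R\varepsilon$. Since $qR\Sigma R=H_q(I-H_q)$, the bound on the first term gives (a). Part (b) follows from $\tau=\tilde k/q\sim d(q)/q=\operatorname{tr}\Sigma R$ and $\lambda=\vartheta\sigma$. ∎

### S7 Proof of Theorem 4

We follow the steps of S3.

In Step 1 we also need $v_i\ne0$ on $\mathcal E$. If $v_i=0$, then $r$ is the LASSO residual of $y-X_i\alpha_i^*$ on the other blocks. That residual is independent of $X_i$, so no column of $X_i$ satisfies $|x_j'r|=\lambda$, almost surely. Step 2 is unchanged, with all $v_i\neq0$ required on $\Theta_z$.

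In Step 3, decompose each $G_i$ separately. Apply Lemma 2 to one block at a time, conditioning on the remaining Gaussian parts and absorbing them into $M$. Each application preserves $M+M'\succeq0$ and leaves the coefficient rows of the other blocks unchanged. The result is the bound

$$D\prod_i18\sqrt{k_i}\,e^{-\tilde k_i}.$$

Here $D$ is (S.5) with $\operatorname{diag}(\tau_iB_i)$, $\sum_iq_iA_i$ and $Z=(Z_1,\dots,Z_m)$.

Replacing one pair $(\tau_i,q_i)$ by $(\tau_i/t,tq_i)$ multiplies $D$ by at most $c^mt^{-k_i}e^{(t-1)d_i}$. Indeed, the three comparisons in Step 3 apply with $\operatorname{rank}Z\le2m$ and a trace error of at most $m$. The trace bound follows from the Sherman–Morrison formula: for $P\succeq0$ and $Q\succ0$, adding a rank-one positive semidefinite matrix to either one changes $\operatorname{tr}P(P+Q)^{-1}$ by at most 1.

In Step 4, use (S.7) in each block and take $\Gamma=\sum_i\Gamma_i(v_i,r)$. The function in Step 5 is convex–concave on the intersection of the corresponding half-spaces, so the injectivity argument applies. We obtain (S.3) with weight $\prod_ic\sqrt T(\|h_i^0\|+\|g_i^0\|)$. Its factors are independent, so its $L^2$ norm is at most $(cN)^m$. Step 6 gives both claims. ∎

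### S8 Proof of Theorem 5

**Step 1: Residuals.** With $\eta$ as in S5, define

$$V(q')=\eta'\Sigma(I+q'\Sigma)^{-2}\eta,\qquad Q(q')^2=\eta'\Sigma^2(I+q'\Sigma)^{-2}\eta\,/\,V(q').$$

By (4), $\|r\|^2=(\sigma_\omega^2+\rho^2)V(q)$ and $\sigma/\|r\|=Q(q)$. The empty model has the same representation, with $q=0$ and an exactly Gaussian $g$.

Both functions are nonincreasing. For $Q$, note that $Q^2$ is a weighted mean of the eigenvalues of $\Sigma$, and increasing $q'$ moves weight toward the smaller ones.

Write $q'=(\mu^2-\gamma^2)/\log^2T$ and $f(\mu)=(\mu^2-\gamma^2)/(2\mu)$. Fix $\mu_0>\gamma$. By (S.2), uniformly over $\mu\ge\mu_0$ with $q'=o(1)$,

$$d(q')\sim k^*f(\mu),\qquad\operatorname{tr}H_{q'}^2\sim k^*\frac{(\mu^2-\gamma^2)^2}{4\mu^3}.$$

Since $\Sigma(I+q'\Sigma)^{-2}=(H_{q'}-H_{q'}^2)/q'$, (E2) gives

$$V(q')\sim T\log T\;\frac{\mu^2+\gamma^2}{4\mu^3},\qquad Q(q')\sim\frac{\log T}{\sqrt{\mu^2+\gamma^2}}. \tag{S.11}$$

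Assign to each fit the value of $\mu$ that corresponds to its own $q$. By (E1) and (S.2), every fit with $k\le k_+$ has $q=o(1)$.

**Step 2: The grid contains the required sizes.** Consider the smallest penalty. The fit is nonempty with probability tending to one, because $x_1'y/\sigma_\omega$ is Gaussian given $X$, with variance diverging in probability.

If this fit had $k\le2k^*$, then (E1), monotonicity and (S.11) would give $\sigma/\sigma_\omega\to\infty$. Hence $\vartheta=\lambda/\sigma\to0$. But (S.9) and (E3) would give $\bar\psi(\vartheta)^2=o(n)$, a contradiction. The grid therefore runs from the empty model to a model larger than $2k^*$.

The residual is the projection of $y$ onto $\{r:\|X'r\|_\infty\le\lambda\}$. Let $r_1$ and $r_2$ correspond to $\lambda$ and $t\lambda$. The projection inequalities are

$$\langle y-r_1,\,r_2-tr_1\rangle\le0,\qquad\langle y-r_2,\,tr_1-r_2\rangle\le0 .$$

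Adding them gives $\|r_2-r_1\|\le|t-1|\,\|r_1\|$. Since $\|\Sigma\|\le T^2$, the ratio $\sigma/\|r\|$ changes by at most 2 between adjacent grid points.

Fix $\mu>\gamma$ with $f(\mu)<2$. By monotonicity and (S.11), the ratios at the two ends of the grid lie on opposite sides of $\log T/\sqrt{\mu^2+\gamma^2}$. Some fit is within 2 of this value. Monotonicity and (S.11) force its parameter to be $\mu+o(1)$, so its size is asymptotic to $k^*f(\mu)$.

**Step 3: Minimizing BIC.** Consider the fits with $\mu\ge\mu_0$ and $k\le k_+$. Theorems 2 and 3 and Lemma 1 give

$$\rho^2\le c(\sigma_\omega^2+\rho^2)/\log(n/k_+),$$

so $\rho=o(\sigma_\omega)$. After subtracting a term common to all fits,

$$\mathrm{BIC}/T=\mathcal C(\mu)+o(1+f(\mu)),\qquad\mathcal C(\mu)=\log\frac{\mu^2+\gamma^2}{\mu^3}+f(\mu).$$

For fits with $\mu<\mu_0$, monotonicity of $V$ gives the lower bound $\mathcal C(\mu_0)-f(\mu_0)-o(1)$.

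The derivative of $\mathcal C$ has the sign of

$$\frac{(\mu^2+\gamma^2)^2}{2\mu(\mu^2+3\gamma^2)}-1 .$$

The fraction increases from $\gamma/2$ to infinity on $\mu>\gamma$, because its derivative has the sign of $\mu^4+6\mu^2\gamma^2-3\gamma^4$. Also, $\mathcal C(\mu)\sim f(\mu)$ as $\mu\to\infty$.

If $\gamma\ge2$, then $\mathcal C$ is strictly increasing. For each $\mu_1>\gamma$, Step 2 supplies a fit that beats all fits with $\mu\ge\mu_1$. This proves (a).

If $\gamma<2$, then $\mathcal C$ has its unique minimum at $\mu_\gamma$. The equation for $\mu_\gamma$ gives

$$f(\mu_\gamma)=1-4\gamma^4/(\mu_\gamma^2+\gamma^2)^2\in(0,1].$$

Choose $\mu_0$ close enough to $\gamma$ that $\mathcal C(\mu_0)-f(\mu_0)>\mathcal C(\mu_\gamma)$. By Step 2, the parameter of the selected fit converges to $\mu_\gamma$. This proves the limit in (b).

At this fit, $T_{\widehat k}\sim\mu_\gamma k^*$. Theorem 2 then gives $\nu^2\sim\sigma_\omega^2/(\mu_\gamma k^*)$, and Theorem 3(c) gives both error bounds. ∎
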